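# Winding cells of lossy AC power flows: a dichotomy between monotonicity and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When voltage magnitudes are fixed, the phase-cohesive steady states of a power grid are labeled by their winding vectors. Whether this labeling survives in the full active–reactive equations of a lossy grid was left open by Delabays, Jafarpour and Bullo. We answer the question for grids of arbitrary size and topology, assembled from voltage-regulated buses and a library of freely scalable components with convex operating limits. The library must contain a lossy line and meet two nondegeneracy conditions, and is otherwise arbitrary. Exactly one of two things happens. Either one linear change of variables makes all these grids monotone, and each winding cell holds at most one solution within the limits. Or the grids are universal: under first-order frequency droop, every hyperbolic attractor, from multiple stable solutions to chaos, occurs within a single cell of some grid. For grids with light constant-power loads, we locate the transition exactly, in terms of the R/X ratios, the angle limit and the number of buses per load area.

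---

**Loop flows and winding cells.** A meshed power grid can have several stable steady states for the same injections [1]. The best understood cause is power circulating around cycles. It is measured by the winding vector, which counts the turns made by the voltage phase along each cycle. The states sharing a winding vector form a winding cell. In lossless networks with fixed voltage magnitudes, each cell contains at most one phase-cohesive solution [2].

Delabays, Jafarpour and Bullo extended this property to weak dissipation, and observed that dissipation can promote multistability [3]. Their condition was later relaxed [4]. Monotonicity of the line flows also yields uniqueness results for lossy networks [5]. All these theorems keep the voltage magnitudes fixed. Ref. [3] found numerically that two solutions of the full AC equations lie in different cells, and noted that an extension of the winding partition to these equations was missing.

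**Challenges with variable voltages.** The two standard proofs of uniqueness both break down. Losses destroy the energy function whose convexity is used for lossless grids [6]. Variable voltages destroy the sign pattern of the Jacobian on which the maximum principle rests.

Available results treat one network at a time by semidefinite programming [7], or treat load buses fed by a single source [8]. Local stability conditions are known for a uniform R/X ratio with adapted droop [9], and under assumptions that keep the signs of Kron-reduced admittances [10]. Multiple solutions without loop flows are known in stressed lossy grids [11,12]. These works do not determine which local operating limits make winding cells separate the solutions of every grid.

**Objectives and contributions.** We characterize these limits. Our main result is a dichotomy for general libraries of grid components (Theorem 1). Winding cells separate the solutions of all grids built from a library if and only if the equations are monotone in suitable coordinates. When they are not, a single cell can host any hyperbolic attractor (Theorem 2).

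We then compute the boundary for two standard models: grids with light constant-power loads (Theorem 3) and grids with voltage droop (Corollary 4).

*Remark.* Several ingredients are classical. These include invariant cones for matrix products [13] and for nonlinear dynamics [14], and the realization of prescribed vector fields on invariant manifolds [15]. The weights in our construction correspond to the loss penalty factors of economic dispatch [16]. Their logarithmic increments appear as a gauge field in Ref. [17].

## RESULTS

We describe the model and the findings here. Formal statements are in the Methods Section and proofs are in the Supplementary Information.

**The AC flow problem.** Bus $i$ has voltage $U_i=V_ie^{\mathrm i\theta_i}$ and state $z_i=(\theta_i,\rho_i)$, where $\rho_i=\log V_i$. A line has admittance modulus $y_{ij}$ and loss angle $\phi_{ij}=\arctan(R_{ij}/X_{ij})\in[0,\pi/2)$. With $\chi=\theta_i-\theta_j-\phi_{ij}$, it draws from bus $i$ the powers

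$$
P_{ij}=y_{ij}\,(V_i^2\sin\phi_{ij}+V_iV_j\sin\chi),\qquad
Q_{ij}=y_{ij}\,(V_i^2\cos\phi_{ij}-V_iV_j\cos\chi). \tag{1}
$$

We also allow general components with several ports, each with its own operating limits. A state is *admissible* if it respects all these limits. Let $P_i$ and $Q_i$ be the total powers drawn from bus $i$. A bus is either a *PV bus*, whose magnitude is fixed, or a *free bus*.

*Problem statement (AC flow).* Consider a connected network with at least one PV bus, and coefficients $d_i\ge0$ at the PV buses, not all zero. Find an admissible state and $\Omega\in\mathbb R$ such that

$$
P_i=P_i^0-d_i\Omega\ \text{ at PV buses},\qquad (P_i,Q_i)=(P_i^0,Q_i^0)\ \text{ at free buses}. \tag{2}
$$

Solutions are counted up to a common rotation. If only one $d_i$ is nonzero, that bus is the usual slack bus. If all are positive, the solutions are the synchronous states of the frequency droop dynamics

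$$
d_i\dot\theta_i=P_i^0-P_i\ \text{ at PV buses},\qquad\text{free buses in balance at all times}. \tag{3}
$$

Stability always refers to (3), modulo rotation. With a slack bus, we freeze its angle and run (3) with unit coefficients at the other PV buses.

Two buses are adjacent if they share a component. Let $\Delta_{ij}\in[-\pi,\pi)$ be their angular difference. The winding number of a cycle is the sum of the $\Delta_{ij}$ along it, divided by $2\pi$. A class of networks has the *winding property* if, for each network and all injections, each winding cell contains at most one solution.

**Monotone or universal.** Rotate the voltage at one PV terminal of a subnetwork while holding its other terminals. Ordinarily, the other terminals then send less active power into the subnetwork. If one of them sends more, we call the subnetwork *reversing*.

A very weak reversal looks harmless, because stronger ordinary couplings surround it. Dissipation allows it to be isolated. A chain of lossy lines whose angles zigzag can transmit a phase faithfully in one direction while returning almost no incremental power in the other. Such chains can hide every coupling except the reversed one.

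*Claim.* Under the assumptions of Theorem 1, a library has the winding property if and only if one linear change of variables and equations, the same at every free bus, makes all its networks monotone. Otherwise it generates a reversing subnetwork, and its networks reproduce every hyperbolic attractor within the cell of zero winding.

**Grids with constant-power loads.** In the classical model, all components are lines and the free buses are PQ buses. Without further restrictions, the winding property fails for every positive R/X ratio and all positive limits on line angles and voltage deviations (see the Example in the Methods Section).

It is restored by limiting the size of the *load areas*, the connected groups of PQ buses. Suppose that each area has at most $m$ buses and that all loss angles lie in $[\phi_0,\phi]$. Let $\gamma$ bound the angles across lines and across areas. For light loads, the transition occurs exactly at

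$$
\gamma+\phi+m(\phi-\phi_0)=\frac\pi2. \tag{4}
$$

Below it, each cell contains at most one solution, which attracts every trajectory of that cell that stays admissible. Above it, the grids are universal, even with unloaded PQ buses.

For instance, take $0\le R/X\le0.3$ and $\gamma=15^\circ$. Lightly loaded areas of three buses are always safe, while areas of four are not. With areas of five, multiple stable solutions occur with all phasors arbitrarily close to $1$.

**An anomaly at vanishing dissipation.** Suppose instead that every free bus has a voltage droop of stiffness at least $\kappa$, relative to the admittance of its lines. Let loss angles lie in $[0,\phi]$, line angles be below $\gamma$, and voltage ratios across lines be below $r$. For $\phi>0$ and $\gamma+\phi<\pi/2$, the winding property holds exactly when

$$
\kappa\ge\kappa_*=\frac{2r}{1-\sin(\gamma+\phi)}-2. \tag{5}
$$

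For lossless grids, $\kappa>(r+1/r)/\cos\gamma-2$ suffices. With $\gamma=15^\circ$ and $r=1.05$, the lossless bound is about $0.073$, whereas $\kappa_*$ tends to about $0.83$ as $\phi\to0$. Between these values, any positive amount of dissipation allows exponentially many stable solutions in a cell where lossless grids have at most one.

## DISCUSSION

For the libraries considered here, the maximum principle is necessary as well as sufficient. No other method can prove uniqueness under wider component limits, if the conclusion is to hold for every topology and all admittance scales. The question for infinitely many networks reduces to finding two $2\times2$ matrices.

The dichotomy also bears on the global phase portrait sought in Ref. [3]. Below the threshold (4), admissible trajectories of lightly loaded grids can only converge. Above it, any hyperbolic attractor occurs in some grid.

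Our counterexamples are designed networks, which can be large and have widely different admittances. They show what local conditions can guarantee, and do not imply that a given grid beyond a threshold is multistable. We do not address the existence of solutions or the effect of inertia. In Theorem 3, the loading constant is not optimized and the case of equality in (4) is left undecided.

## METHODS

**Components and libraries.** A *component* with $p\ge2$ ports is a smooth map $F=(F_1,\dots,F_p)$ on an open convex set $\mathcal D\subset(\mathbb R^2)^p$. Here $F_k=(P_k,Q_k)$ is the power drawn at port $k$. Both $\mathcal D$ and $F$ are invariant under a common shift of the angles, and port angles differ by less than $\pi$ on $\mathcal D$. The ports of a component are attached to distinct buses. A network state is admissible if each component has a lift of its port states in its domain. Shunts and voltage controllers are included in the adjacent components.

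At a point of $\mathcal D$, define the *self* and *transfer* matrices

$$
S_k=\frac{\partial F_k}{\partial z_k},\qquad T_{kl}=-\frac{\partial F_k}{\partial z_l}\quad(l\ne k).
$$

With $\mathbf e=(1,0)^\top$, rotation invariance gives

$$
S_k\mathbf e=\sum_{l\ne k}T_{kl}\mathbf e. \tag{6}
$$

A *library* is a set of components closed under multiplying $F$ by a positive constant and under changing the voltage level, that is, shifting all $\rho_k$ by a constant. Let $\mathcal T$ be the set of all its transfer matrices. Let $\mathcal S$ be the set of all nonempty finite sums of its self matrices. We assume:

- **(A1)** The library contains a two-port whose active powers are those of a line with loss angle in $(0,\pi/2)$, and whose domain contains a state with $z_1=z_2$.
- **(A2)** Every matrix in $\mathcal S$ is invertible.
- **(A3)** For every $\mathbf w\ne0$, the set $\{T\mathbf w:T\in\mathcal T\}$ is open.

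Assumption (A2) says that a single free bus with frozen neighbors is never at the point of voltage collapse. Assumption (A3) expresses tolerances. It holds for lines, whose transfer matrix is $y_{ij}V_iV_j$ times the rotation $R_\chi$ by the angle $\chi$.

**The dichotomy.** We use *hyperbolic attractor* to mean a compact hyperbolic attracting set of a smooth vector field on some $\mathbb R^N$. Examples are finite sets of hyperbolic sinks, hyperbolic stable limit cycles, and uniformly hyperbolic strange attractors.

A class of networks is *universal* if every hyperbolic attractor is orbit equivalent to a hyperbolic attracting set of (3), modulo rotation, for some network in the class. We require all $d_i=1$, and the attracting set must consist of admissible states with zero winding vector.

**Theorem 1.** *For a library satisfying (A1)–(A3), the following are equivalent.*

*(i) The networks built from the library have the winding property.*

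*(ii) For all $n\ge1$, $T_j\in\mathcal T$ and $S_j\in\mathcal S$,*

$$
\mathbf e^\top T_nS_{n-1}^{-1}T_{n-1}\cdots S_1^{-1}T_1\mathbf e\ge0. \tag{7}
$$

*(iii) There are invertible $2\times2$ matrices $X,Y$, with $X^{-1}\mathbf e>0$ and $\mathbf e^\top Y^{-1}\ge0$ entrywise, such that $YTX$ has positive entries for all $T\in\mathcal T$, and $YSX$ has nonpositive off-diagonal entries for all $S\in\mathcal S$.*

*If these conditions fail, the networks built from the library are universal. The implication (iii)$\Rightarrow$(i) needs none of (A1)–(A3).*

**Reversing blocks.** A *block* is a network with an admissible reference state of zero winding, at which its free buses are in balance and the Jacobian of their equations in their own variables is invertible. Its PV buses are called terminals. Near the reference state, the terminal powers are smooth functions of the terminal angles. The block is *reversing* if $\partial P_k/\partial\theta_l>0$ at the reference state for some terminals $k\ne l$. A *scaled copy* has all components and injections multiplied by the same positive number.

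**Theorem 2.** *Fix a reversing block, $\phi\in(0,\pi/2)$, $\varepsilon>0$ and a hyperbolic attractor $\Lambda$. There is a network, made of scaled copies of the block and of lines with loss angle $\phi$ between PV buses, for which (3) with $d_i=1$ has, modulo rotation, a hyperbolic attracting set orbit equivalent to $\Lambda$. On this set:*

- *the winding vector is zero;*
- *each copy is within $\varepsilon$ of its reference state, up to rotation;*
- *each added line has $|\Delta_{ij}|<\varepsilon$ and $|\rho_i-\rho_j|<\varepsilon$.*

*The same holds with a slack bus. In that case there are such networks with $O(N)$ buses and $2^N$ exponentially stable solutions in the cell of zero winding. The implied constant depends on the block, $\phi$ and $\varepsilon$.*

*Example.* Take only lines of one loss angle $\phi>0$. A unit line with both phasors equal to $1$ has self matrix $R_{-\phi}$. A unit line with unit voltages and angle $\Delta$ has transfer matrix $R_{\Delta-\phi}$. The product (7) is then $\cos(n\Delta-\phi)$, which is negative for some $n$, however small $\Delta\neq0$ is. Section S1 turns this product into a reversing block, and Theorem 2 gives universality with voltage magnitudes arbitrarily close to $1$.

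**Load areas.** Consider networks of lines (1) with PV and PQ buses. A load area is a connected component of the subgraph on the PQ buses. Its terminals are the adjacent PV buses.

Fix $\gamma\in(0,\pi/2)$ and $v\in(0,1)$. Here we call a state admissible if:

- $V_j\ge v$ at every PQ bus;
- $|\Delta_{ij}|\le\gamma$ on every line;
- the angular differences sum to at most $\gamma$ in modulus along every simple path that joins two PV buses through PQ buses.

Let $Z_{jj}$ be the impedance seen from PQ bus $j$ when all PV buses are grounded. Define the loading

$$
\lambda=\max_{\text{areas }I}\ \sum_{j\in I}\frac{|Z_{jj}|\,|P_j^0+\mathrm iQ_j^0|}{v^2}.
$$

Each term is the ratio of a load to the short-circuit power at its bus. We set $\lambda=0$ if there is no area.

**Theorem 3.** *Consider networks with at most $m$ buses per load area and loss angles in $[\phi_0,\phi]\subset[0,\pi/2)$, where $\phi>0$. Put $\psi=\gamma+\phi+m(\phi-\phi_0)$.*

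*(a) If $\psi<\pi/2$ and $8\lambda\le\cos\psi$, each winding cell contains at most one solution. If moreover all $d_i>0$, every solution is exponentially stable, and every trajectory of (3) that stays admissible converges to the solution of its cell, modulo rotation.*

*(b) If $\psi>\pi/2$, these networks are universal, even with $\lambda=0$. If $\phi+m(\phi-\phi_0)>\pi/2$, all phasors on the attracting set can be taken arbitrarily close to $1$, up to a common rotation.*

**Voltage droop.** Now let the reactive injection at each free bus be a smooth function $Q_i^0(V_i)$. The bus has *stiffness at least $\kappa$* if

$$
-\frac{dQ_i^0}{dV_i}\ge\kappa V_i\sum_jy_{ij}.
$$

Sharing the droop among the incident lines in proportion to $y_{ij}$ turns these networks into those of a library. Admissible states satisfy $|\Delta_{ij}|<\gamma$ and $1/r<V_i/V_j<r$ on every line.

**Corollary 4.** *Let $\gamma,\phi>0$, $\gamma+\phi<\pi/2$ and $r>1$. Consider networks with loss angles in $[0,\phi]$, whose buses are PV buses or have stiffness at least $\kappa$. They have the winding property if $\kappa\ge\kappa_*$, with $\kappa_*$ given by (5), and are universal otherwise. The lossless networks among them have the winding property if $\kappa>(r+1/r)/\cos\gamma-2$.*

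---

# Supplementary Information

## Section S1. Proof of Theorem 1

**(iii) implies (i).** Rescale the columns of $X$ so that $X^{-1}\mathbf e=(1,1)^\top$. At a free bus, use the variables $\xi_i=X^{-1}z_i$ and the functions $Y(P_i,Q_i)^\top$. At a PV bus, use the variable $\xi_i=\theta_i$ and the function $P_i$. Let $L$ be the Jacobian of these functions in these variables.

A common rotation shifts all variables equally, so $L$ has zero row sums. The block of $L$ between two adjacent buses is a sum of terms of one of the forms

$$
-YTX,\qquad -YT\mathbf e,\qquad -\mathbf e^\top TX,\qquad -\mathbf e^\top T\mathbf e.
$$

All have negative entries, because $\mathbf e$ is a positive combination of the columns of $X$, and $\mathbf e^\top$ is a nonzero nonnegative combination of the rows of $Y$. The off-diagonal entries within a free bus are those of a matrix $YSX$, and are nonpositive. Hence $L$ is an irreducible directed Laplacian at every admissible state.

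Take two solutions in the same cell, with $\Omega'\ge\Omega$. The numbers $\Delta'_{ij}-\Delta_{ij}$ sum to zero around every cycle, so they equal $\delta_i-\delta_j$ for a real vector $\delta$. Choose lifts with $\theta'=\theta+\delta$, adding a constant to $\delta$ if needed. The segment between the two states is admissible, since component domains are convex.

Let $\bar L$ be the average of $L$ along this segment. It is an irreducible directed Laplacian, and (2) gives $\bar L(\xi'-\xi)\le0$ entrywise. At an index where $\xi'-\xi$ is maximal, the corresponding entry is a sum of nonnegative terms. They all vanish, so the maximum is attained at all neighboring indices. By irreducibility, $\xi'-\xi$ is constant. The states differ by a rotation, and then $\Omega'=\Omega$.

**(ii) implies (iii).** Let $K$ be the closed convex cone generated by the vectors

$$
T_nS_{n-1}^{-1}\cdots S_1^{-1}T_1\mathbf e.
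$$

By (ii), $K$ lies in the half-plane $\{P\ge0\}$. Define the closed convex cone

$$
C=\{\mathbf w:\ T\mathbf w\in K\text{ for all }T\in\mathcal T\}.
$$

By construction, $\mathbf e\in C$, and $S^{-1}K\subset C$ for all $S\in\mathcal S$. For nonzero $\mathbf w\in C$, assumption (A3) gives

$$
T\mathbf w\in\operatorname{int}K\subset\{P>0\}\qquad\text{for all }T\in\mathcal T. \tag{S1}
$$

Thus $C$ contains no line, and neither does $K\subset SC$. Also $K$ has nonempty interior, and so does $C\supset S^{-1}K$. Both cones are therefore sectors of opening in $(0,\pi)$. Write

$$
C=X\mathbb R_{\ge0}^2,\qquad K=Y^{-1}\mathbb R_{\ge0}^2.
$$

Then $\mathbf e^\top Y^{-1}\ge0$, and (S1) says that $YTX$ has positive entries. By (6) and (S1), $\mathbf e$ lies in $S_k^{-1}\operatorname{int}K\subset\operatorname{int}C$, so $X^{-1}\mathbf e>0$.

The set $\mathcal S$ is convex, so by (A2) the determinant has constant sign on it. Order the columns of $X$ so that $\det(YSX)>0$. The matrix $(YSX)^{-1}$ is entrywise nonnegative, because $S^{-1}K\subset C$. The inverse of a nonnegative $2\times2$ matrix with positive determinant has nonpositive off-diagonal entries. This proves (iii).

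**A negative product gives a reversing block.** Suppose that a product (7) is negative. Take PV buses $0$ and $n$, and free buses $1,\dots,n-1$. Attach components as follows.

- At each free bus $j$, attach components whose self matrices there sum to $S_j$.
- Between buses $j-1$ and $j$, attach a component whose transfer matrix from $j-1$ to $j$ is $\nu T_j$, with $\nu>0$ small.
- Put every remaining port on a new PV bus.

Shifts of angle and voltage level let us match the operating points of these components successively along the chain. This defines a reference state of zero winding. Choose the injections that balance it.

For a unit rotation of bus $0$, the linearized equations of the free buses are

$$
(S_j+O(\nu))\,\mathbf w_j=\nu T_j\mathbf w_{j-1}+\nu T'_j\mathbf w_{j+1},\qquad \mathbf w_0=\mathbf e,\quad \mathbf w_n=0,
$$

with fixed matrices $T'_j$. This system is invertible for small $\nu$. Its Neumann series gives

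$$
\mathbf w_j=\nu^jS_j^{-1}T_j\cdots S_1^{-1}T_1\mathbf e+O(\nu^{j+1}).
$$

Therefore $\partial P_n/\partial\theta_0=-\nu\,\mathbf e^\top T_n\mathbf w_{n-1}>0$ for small $\nu$, and the block is reversing. This construction only uses the invertibility of the matrices $S_j$ in the given product.

By (A1) and Theorem 2, whose proof is independent of Theorem 1, the networks are universal. Taking $\Lambda$ to be two sinks contradicts (i). Hence (i) implies (ii). ∎

## Section S2. Proof of Theorem 2

We use two standard results.

**(P1)** A compact hyperbolic attracting set persists, up to orbit equivalence and a small displacement, under perturbations that are $C^1$-small on a neighborhood of it [18].

**(P2)** Let $f_0$ have a manifold of equilibria whose transverse eigenvalues all have negative real parts. For small $\tau>0$, the field $f_0+\tau f_1$ has an attracting slow manifold near any compact part of it. The field on the slow manifold, divided by $\tau$, converges in $C^1$ to the *reduced field*, the projection of $f_1$ along the range of $Df_0$ [19]. By (P1), a hyperbolic attracting set of the reduced field thus yields an orbit equivalent one for $f_0+\tau f_1$.

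Each parameter below is fixed before the next is chosen.

**Step 1: two coupling functions.** Let $\theta^\circ$ be the reference angles of the terminals, taken from a real lift of the reference state with $\theta_k^\circ=0$. Let $\mathbf 1_l$ be the indicator vector of terminal $l$. Define $g(t)$ as the positive multiple of

$$
P_k(\theta^\circ-t\mathbf 1_l)-P_k(\theta^\circ)
$$

with $g'(0)=-1$. This is possible because the block is reversing.

A line with reference angle $\Theta$ provides the function

$$
h(t)=\frac{\sin(t+\Theta-\phi)-\sin(\Theta-\phi)}{\cos(\Theta-\phi)}.
$$

It has $h'(0)=1$ and $h''(0)=\tan(\phi-\Theta)$. Choose $|\Theta|<\min(\varepsilon/2,\pi/2-\phi)$ such that

$$
\varsigma:=\tfrac12\big(g''(0)+h''(0)\big)\ne0.
$$

**Step 2: a quadratic normal form.** We show that $\Lambda$ occurs, up to orbit equivalence, in a system

$$
\dot x_a=p_a-\sum_{b\ne a}\big[A_{ab}(x_a-x_b)+\varsigma B_{ab}(x_a-x_b)^2\big],\qquad a=1,\dots,n. \tag{S2}
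$$

Here $b$ ranges over $0,\dots,n$, with $x_0=0$, $A_{ab}\in\mathbb R$ and $B_{ab}\ge0$. The affine part of (S2) is arbitrary, since the forms $x_a-x_b$ span all linear forms for each fixed $a$.

By (P1), we may assume that the given vector field is a polynomial in $x$. Since $4st=(s+t)^2-(s-t)^2$, it is an affine function of $x$ and finitely many auxiliary quantities $u_i$. Each $u_i$ is of one of two types:

- an affine function $\ell_i(x,u_1,\dots,u_{i-1})$;
- the square of an earlier quantity $u_j$ of the first type.

Make these quantities dynamic, through $\dot u_i=R(\ell_i-u_i)$ or $\dot u_i=R(u_j^2-u_i)$. The fast Jacobian is triangular with diagonal $-R$, so (P2) applies for large $R$.

By (P1), we may next replace each equation of the second type by

$$
\dot u_i=R\big((u_j+\varsigma\eta u_i)^2-u_i\big),
$$

with $\eta>0$ small. In the variable $\tilde u_i=-\varsigma\eta u_i$, it reads

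$$
\dot{\tilde u}_i=-R\tilde u_i-\varsigma R\eta\,(\tilde u_i-u_j)^2.
$$

The variable $\tilde u_i$ enters all other equations affinely. The whole system therefore has the form (S2).

**Step 3: replacing the quadratic couplings.** Write $A=A^+-A^-$ with $A^\pm\ge0$. For $s>0$, define the positive numbers

$$
G_{ab}=\frac{B_{ab}}{s^2}+\frac{A^-_{ab}}{s}+1,\qquad H_{ab}=\frac{B_{ab}}{s^2}+\frac{A^+_{ab}}{s}+1.
$$

By Taylor's theorem, $G_{ab}\,g(st)+H_{ab}\,h(st)$ tends to $A_{ab}t+\varsigma B_{ab}t^2$ in $C^1$ on compact sets as $s\to0$. For small $s$, the attractor thus persists in

$$
\dot x_a=p_a-\sum_{b\ne a}\big[G_{ab}\,g(sx_a-sx_b)+H_{ab}\,h(sx_a-sx_b)\big]. \tag{S3}
$$

The quantities $t_a=sx_a$ are as small as we wish on it.

**Step 4: followers.** Consider a path of PV buses joined by lines of loss angle $\phi$, with reference angles satisfying $|\Delta|+\phi<\pi/2$. The Jacobian of its active powers is an irreducible directed Laplacian. By (1), its left null vector $\mu$ is given by detailed balance:

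$$
\frac{\mu_{j+1}}{\mu_j}=\frac{\cos(\Delta-\phi)}{\cos(\Delta+\phi)}=e^{\Gamma(\Delta)},\qquad \Delta=\theta_j-\theta_{j+1}.
$$

The function $\Gamma(\Delta)=2\operatorname{artanh}(\tan\phi\tan\Delta)$ is odd, and strictly convex for positive $\Delta$. Fix $0<\varepsilon_0<\frac14\min(\varepsilon,\pi/2-\phi)$. Three lines with angles $-2\varepsilon_0,\varepsilon_0,\varepsilon_0$ have zero total angle, yet they multiply $\mu$ by

$$
e^{2\Gamma(\varepsilon_0)-\Gamma(2\varepsilon_0)}<1.
$$

This is the step that requires dissipation.

A *follower* is such a path, running from a root with $\mu=1$ to a tip. It first reaches a prescribed angle and log-voltage in steps of size at most $\varepsilon_0$. It then passes through $J$ of these triples. As $J\to\infty$, the weight of the tip tends to zero and the sum of the weights stays bounded.

**Step 5: the network.** Take PV buses $0,\dots,n$ as roots, each in the reference state of terminal $k$. *Cluster $a$* consists of root $a$ and its followers, which are specified below. Let $M_a\ge1$ be the sum of its weights $\mu$.

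For each pair $(a,b)$ in (S3), add two elements.

- Add a copy of the block. Its terminal $k$ is root $a$, its terminal $l$ is the tip of a new follower of root $b$, and each other terminal is the tip of a new follower of root $a$. The tips have the reference states of these terminals.
- Add a line from root $a$ to the tip of another new follower of root $b$. This tip has angle $-\Theta$ and the same voltage as the roots.

Suppose that each cluster $a$ is rotated rigidly by $t_a$. Scale the two elements so that the power they draw from root $a$ changes by

$$
\tau M_a\big[G_{ab}\,g(t_a-t_b)+H_{ab}\,h(t_a-t_b)\big].
$$

Choose the injections that balance the reference state, and add $\tau M_ap_a$ at each root $a\ge1$.

The interior solution of a copy does not depend on its scale. After eliminating the free buses, (3) therefore has the form $\dot\theta=f_0+\tau f_1$, where $f_0$ describes the disconnected clusters. Their rigid rotations form a manifold of equilibria. Each cluster has a simple zero eigenvalue, and its other eigenvalues have negative real parts. The reduced field is

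$$
\dot t_a=\frac1{M_a}\sum_{j\in\text{cluster }a}\mu_j\,(f_1)_j.
$$

For $a\ge1$, the root contributes the right-hand side of (S3). Root $0$ contributes nothing. The only other contributions come from tips. They tend to zero in $C^1$ as $J\to\infty$, because the tip weights vanish while the $M_a$ stay bounded.

In the variables $x_a=(t_a-t_0)/s$, and after rescaling time, the reduced field thus converges to (S3). Apply (P1) for large $J$, then (P2) modulo rotation for small $\tau$.

This gives the required attracting set. By taking $s$ and later $\tau$ small, it lies as close to the reference state as we wish. The reference state has zero winding, since it is defined by real angles differing by less than $\pi$ on every edge. The stated bounds follow.

If root $0$ is a slack bus, cluster $0$ has only eigenvalues with negative real part. The same proof applies with $t_0=0$. Finally, take such a network with two sinks and identify the slack buses of $N$ copies of it. The copies evolve independently, which gives $2^N$ stable solutions. ∎

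## Section S3. Proof of Theorem 3

Put $c_{ij}=y_{ij}e^{\mathrm i\phi_{ij}}$. Equation (1) becomes

$$
Q_i+\mathrm iP_i=\bar U_i\sum_jc_{ij}(U_i-U_j).
$$

**Estimates for one area.** Assume the hypotheses of (a). Let $I$ be an area with $n\le m$ buses and terminal set $\partial I$. Let $A$ be the Laplacian, with weights $c_{ij}$, of the lines that meet $I$. Define

$$
Z=A_{II}^{-1},\qquad H=-ZA_{I\,\partial I},\qquad w_{kl}=\sum_{j\in I}c_{kj}H_{jl}\quad(k\ne l\in\partial I).
$$

A hat denotes the same quantity computed with the positive weights $y_{ij}$. All hatted entries are positive, because $I$ is connected.

By the all-minors matrix-tree theorem [20], $\det A_{II}$ and the entries of its adjugate are homogeneous polynomials in the weights, with nonnegative coefficients and degrees $n$ and $n-1$. The entries of $Z$, $H$ and $w$ are therefore such polynomials of degrees $n-1$, $n$ and $n+1$, divided by $\det A_{II}$.

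In each polynomial, the arguments of the monomials lie in an interval of length at most $(m+1)(\phi-\phi_0)<\pi/2$. Its modulus is thus between $1/\sqrt2$ and $1$ times its hatted value. In particular $A_{II}$ is invertible, and each entry of $Z$, $H$ and $w$ has modulus within a factor $\sqrt2$ of its hatted version. The same expansions give

$$
|\arg w_{kl}|\le(n+1)\phi-n\phi_0\le\psi-\gamma. \tag{S4}
$$

Consider the function $j\mapsto\hat H_{jl}-\hat Z_{ji}\hat H_{il}/\hat Z_{ii}$, extended to $\partial I$ by the indicator of $l$. It is harmonic on $I\setminus\{i\}$ and vanishes at $i$, so it is nonnegative by the maximum principle. This gives the first inequality below. Multiplying it by $y_{kj}$ and summing over $j$ gives the second:

$$
\hat Z_{ji}\hat H_{il}\le\hat Z_{ii}\hat H_{jl},\qquad \hat H_{ik}\hat H_{il}\le\hat Z_{ii}\hat w_{kl}.
$$

Consequently, whenever $\sum_i|Z_{ii}||s_i|\le\lambda$,

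$$
\sum_i|Z_{ji}||s_i||H_{il}|\le4\lambda|H_{jl}|,\qquad
\sum_i|H_{ik}||s_i||H_{il}|\le4\lambda|w_{kl}|. \tag{S5}
$$

**Uniqueness.** Let $U,U'$ be solutions in the same cell, with $\Omega'\ge\Omega$. Define $\delta$ as in Section S1, and let $k$ maximize $\delta$ among the PV buses. Rotate $U'$ so that $\delta_k=0$, and put $D=U'-U$.

Consider an area with terminal $k$, and write $\sigma_j=Q_j^0+\mathrm iP_j^0$. Its balance equations read $U_I=HU_{\partial I}+Z(\sigma_j/\bar U_j)_{j\in I}$. Subtracting them for the two solutions gives

$$
D_j=\sum_lH_{jl}D_l-\sum_iZ_{ji}s_i\bar D_i,\qquad s_i=\frac{\sigma_i}{\bar U_i\bar U'_i}.
$$

By (S5), the nonnegative matrix $(|Z_{ji}||s_i|)$ has spectral radius at most $4\lambda<1$. Its Neumann series gives

$$
|D_j|\le\frac1{1-4\lambda}\sum_l|H_{jl}||D_l|. \tag{S6}
$$

Since $D_k=0$, the active power drawn by the area at $k$ changes by

$$
\operatorname{Im}\Big[\bar U_k\Big(-\sum_{l\ne k}w_{kl}D_l+\sum_iH_{ik}s_i\bar D_i\Big)\Big]. \tag{S7}
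$$

Let $\Theta$ and $\Theta'$ be the total angles of the two solutions along a simple path from $k$ to $l$ through $I$. Then $u=\Theta'-\Theta=-\delta_l$ lies in $[0,2\gamma]$, and $D_l=-2\mathrm i\sin(u/2)\,e^{-\mathrm iu/2}U_l$. By (S4),

$$
\operatorname{Im}(-\bar U_kw_{kl}D_l)
=V_k|w_{kl}||D_l|\cos\Big(\arg w_{kl}-\frac{\Theta+\Theta'}2\Big)
\ge V_k|w_{kl}||D_l|\cos\psi.
$$

Bounding the second sum in (S7) by (S5) and (S6), we find that (S7) is at least

$$
\Big(\cos\psi-\frac{4\lambda}{1-4\lambda}\Big)V_k\sum_{l\ne k}|w_{kl}||D_l|. \tag{S8}
$$

The bracket is positive, because $8\lambda\le\cos\psi<1$. A line from $k$ to a PV bus $l$ satisfies the same bound, with $w_{kl}=c_{kl}$.

These contributions sum to $-d_k(\Omega'-\Omega)\le0$. Hence $D_l=0$, and so $\delta_l=0$, for every PV bus $l$ sharing a line or an area with $k$. Repeating the argument gives $D=0$ at all PV buses. Then (S6) gives $D=0$ everywhere, and $\Omega'=\Omega$.

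**Dynamics.** The same estimates apply to the linearized equations at any admissible state whose PQ buses are in balance, with $s_i=\sigma_i/\bar U_i^2$. Inequality (S6) shows that the Jacobian of the PQ equations is invertible.

Take $D_l=\mathrm iU_l$ at one PV bus and zero at the others. The estimates then show that $-\partial P_k/\partial\theta_l$ lies between two positive constants whenever $k$ and $l$ share a line or an area. The reduced Jacobian $L$ is thus an irreducible directed Laplacian, which proves exponential stability.

Along an admissible trajectory, the frequencies $\omega=\dot\theta$ satisfy $\dot\omega=-\operatorname{diag}(d)^{-1}L(t)\,\omega$. This is a consensus system on a fixed connected graph, with weights bounded above and below, so $\max\omega-\min\omega$ decays exponentially [21]. The PV angle differences therefore converge. By (S6), so do the PQ phasors, modulo rotation. The limit is an admissible solution in the same cell. This proves (a).

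**Sharpness.** If $\psi>\pi/2$, choose $\gamma'\in[0,\gamma)$ and $\phi'\in[\phi_0,\phi]$ such that

$$
\gamma'+\phi'+m(\phi'-\phi_0)\in(\pi/2,\pi).
$$

Join two terminals $k$ and $l$ by a path through $m$ unloaded PQ buses, using lines of weight $\nu e^{\mathrm i\phi'}$. Tie each PQ bus to its own terminal by a line of weight $e^{\mathrm i\phi_0}$. Set $U_l=e^{\mathrm i\gamma'}$, and set all other terminal phasors to $1$.

For small $\nu$, the PQ phasors are $1+O(\nu)$, so all operating limits hold strictly. The matrix $A_{II}$ is invertible, and

$$
w_{kl}=\nu^{m+1}e^{\mathrm i[(m+1)\phi'-m\phi_0]}(1+O(\nu)).
$$

Thus $\partial P_k/\partial\theta_l=-|w_{kl}|\cos(\arg w_{kl}+\gamma')>0$. Theorem 2 applies, and it joins the copies only at PV buses, so no area grows.

If $\phi+m(\phi-\phi_0)>\pi/2$, take $\gamma'=0$. All reference phasors in Section S2 are then within $O(\nu+\varepsilon)$ of $1$. This proves (b). ∎

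## Section S4. Proof of Corollary 4

Consider a unit line of loss angle $\varphi\in[0,\phi]$, with its share of the droop. Let $\kappa_i\ge\kappa$ be the stiffness of bus $i$ at the current voltage. By (1),

$$
T=V_iV_jR_\chi,\qquad
S=V_iV_j\begin{pmatrix}\cos\chi&\sin\chi\\ \sin\chi&-\cos\chi\end{pmatrix}
+V_i^2\begin{pmatrix}0&2\sin\varphi\\0&2\cos\varphi+\kappa_i\end{pmatrix}.
$$

**Sufficiency.** Put $\alpha=(\pi/2-\gamma-\phi)/2$ and $\beta=(\pi/2-\gamma)/2$, so that $(\kappa_*+2)\sin^2\alpha=r$. Let $X$ have columns $(\cos t,\sin t)^\top$ for $t=\beta,-\alpha$. Let $Y$ have rows $(\cos s,\sin s)$ for $s=\alpha,-\beta$. The conditions on $\mathbf e$ in Theorem 1(iii) hold.

The entries of $YTX$ are $V_iV_j\cos(\chi+t-s)$. They are positive because $-\gamma-\phi<\chi<\gamma$.

The off-diagonal entries of $YSX$ have $t=-s$, and equal

$$
V_iV_j\cos\chi-V_i^2\big[\kappa_i\sin^2s+2\sin s\,\sin(s+\varphi)\big].
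$$

It suffices to show that the bracket is at least $r$ when $\kappa\ge\kappa_*$. For $s=\alpha$, it is at least $(\kappa_*+2)\sin^2\alpha=r$. For $s=-\beta$, it is at least

$$
\kappa_*\sin^2\beta+2\sin\beta\sin(\beta-\phi)
=r+\tfrac12\kappa_*\big(\sin(\gamma+\phi)-\sin\gamma\big)-(1-\cos\phi).
$$

We have $\kappa_*\ge2\sin\phi/\cos(\gamma+\phi)$ and $\sin(\gamma+\phi)-\sin\gamma\ge\cos(\gamma+\phi)\sin\phi$. The middle term is therefore at least $\sin^2\phi\ge1-\cos\phi$. Condition (iii) holds, and the winding property follows.

**Necessity.** Let $\kappa<\kappa_*$. Choose $r'\in(1,r)$, $\gamma'\in(0,\gamma)$ and $\kappa'\ge\max(\kappa,0)$ such that, with $\psi'=\gamma'+\phi$,

$$
\frac{2r'}{1+\sin\psi'}<\kappa'+2<\frac{2r'}{1-\sin\psi'}. \tag{S9}
$$

A lossless line at zero angle, with $V_i=1$ and $V_j=r'$, has $S=\operatorname{diag}(r',b)$, where $b=\kappa'+2-r'>0$. A line of loss angle $\phi$ at angle $-\gamma'$ and unit voltages has $T=R_{-\psi'}$.

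The matrix $TS^{-1}$ has nonreal eigenvalues exactly when $(r'+b)^2\cos^2\psi'<4r'b$, which is equivalent to (S9). The sequence $\mathbf e^\top(TS^{-1})^n\mathbf e$ starts at $1$ and therefore takes a negative value. Since $S^{-1}\mathbf e=\mathbf e/r'$, a product (7) is negative. Section S1 gives a reversing block, and Theorem 2 gives universality.

**Lossless networks.** We use the convexity method of Ref. [6]. Active powers sum to zero, so $\Omega$ is determined by the injections. Solutions are critical points of

$$
\frac12\sum_{\text{lines}}y_{ij}|U_i-U_j|^2-\sum_i(P_i^0-d_i\Omega)\,\theta_i-\sum_{i\text{ free}}\int^{\rho_i}Q_i^0(e^\rho)\,d\rho,
$$

where $d_i=0$ at free buses.

Let $x_i$ be the variation of $\rho_i$, let $\delta$ be that of $\Delta=\Delta_{ij}$, and put $W=V_i^2x_i^2+V_j^2x_j^2$. The contribution of a line to the second variation, divided by $y_{ij}$, is at least

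$$
(\kappa+2)W+V_iV_j\cos\Delta\,\big(\delta+(x_i+x_j)\tan\Delta\big)^2-\frac{V_iV_j(x_i+x_j)^2}{\cos\Delta}.
$$

By the Cauchy–Schwarz inequality, $V_iV_j(x_i+x_j)^2\le(r+1/r)W$. If $\kappa+2>(r+1/r)/\cos\gamma$, the second variation is positive except along rotations. The admissible segment between two solutions of the same cell must then be a rotation. ∎
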